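# Attainable Dynamics of Proximal Multitask Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal multitask diffusion LMS is designed to minimize a strongly convex cost in which $\ell_1$-norm coregularizers couple neighboring clusters. We ask which differential equations its iterates can follow when the step-size tends to zero and the regularization strength is fixed. We show that the closure of the set of attainable vector fields consists exactly of the continuous fields whose $m$-th component is nonincreasing in the $m$-th variable. White Gaussian data and adjacent tasks differing in at most one entry suffice to attain this class. In particular, a network estimating three parameters can track the Lorenz system for exponentially many iterations. We also determine how large the clusters must be to exclude such behavior. For $Q$ clusters and $M$ parameters, the critical size is $2\log Q/\log\frac{M}{M-1}$, and the constant is asymptotically sharp.

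## I. Introduction

We study the long-run behavior of adaptive networks whose clusters estimate related parameter vectors from streaming data. When the clusters are coupled by smooth coregularizers [2], this behavior is well understood. For graph Laplacian regularization, it is shown in [3] that the strategy induces a contraction and that its mean-square deviation from the regularized minimizer is of the order of the step-size $\mu$.

Less is known when adjacent tasks differ in a few entries and the coupling is non-smooth. For this scenario, Nassif, Richard, Ferrari, and Sayed [1] proposed a diffusion strategy in which each node evaluates the proximal operator of a weighted sum of $\ell_1$-norms. They showed that the errors remain bounded in the mean and mean-square sense. Their explicit bias bound is a ratio of two quantities of order $\mu$, so it does not vanish with $\mu$ when the regularization strength $\eta$ is fixed. A variant for joint sparsity is analyzed in [4]. More recently, an $O(\mu)$ mean-square deviation from the regularized minimizer was obtained in [5] for single-node clusters, under the condition $\eta=O(\sqrt\mu)$. For fixed $\eta$, these results confine the iterates to a region without describing their motion in it.

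In this work, we ask what this motion can be when the nodes move together. Since the cost is strongly convex, one might expect it to approach a unique equilibrium. We show instead that there is a single constraint: increasing an entry of the estimate cannot increase the velocity of that entry (Theorem 1). Every vector field obeying this constraint can be approximated, even with white regressors (Theorems 2 and 3). The mean gradient then acts on each entry separately, and the entries interact only through the gradient noise, whose variance the proximal step converts into a drift. Large clusters suppress this effect, and we identify the size required (Theorem 4).

Several earlier ideas are used. The relation between the proximal operator in [1] and medians goes back to Li and Osher [6]. Median aggregation of heterogeneous gradients is known to be biased [7], and weighted-median opinion dynamics have been analyzed by contraction arguments [8]. We rely on standard facts about order-preserving maps [9] and their random iterations [10], on the ODE method [11], and on a one-sided form of McShane's envelope [12]. Universality results are known for competing species [13] and for learning in matrix games [14], where the Lorenz system also serves as an example. Those systems have competing objectives, whereas here all nodes cooperate on one convex cost. We are not aware of an earlier characterization of this kind for a distributed estimation algorithm.

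**Notation.** For a vector $u$, $\|u\|$ is the maximum norm and $\operatorname{osc}u=\max u-\min u$. The induced matrix norm is $\|\cdot\|_\infty$. The all-one vector is $\mathbf 1$ and the basis vectors are $\mathbf e_m$. Inequalities and medians of vectors are entrywise. A *box* is a product of nondegenerate compact intervals. The flow of a Lipschitz field $F$ is $\Phi_F^t$. A compact set is a *trapping region* for $F$ if $\Phi_F^t$ maps it into its interior for all $t>0$.

## II. Multitask Diffusion LMS as an Order-Preserving Recursion

### A. Network model and problem formulation

The $N$ nodes are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_Q$ of sizes $n_1,\dots,n_Q$. Node $k\in\mathcal C_q$ observes $x_k(i)\in\mathbb R^M$ and $d_k(i)=x_k^\top(i)\theta_q+z_k(i)$, where $\theta_q$ is the task of its cluster. The strategy of [1] is

$$
\begin{aligned}
\psi_k(i+1)&=w_k(i)+\mu\sum_\ell c_{\ell k}\,x_\ell(i)\,[d_\ell(i)-x_\ell^\top(i)w_k(i)],\\
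\phi_k(i+1)&=\sum_\ell a_{\ell k}\,\psi_\ell(i+1),\\
w_k(i+1)&=\arg\min_w\ \tfrac12\|w-\phi_k(i+1)\|_2^2+\mu\eta\sum_\ell p_{k\ell}\|w-\phi_\ell(i+1)\|_1 .
\end{aligned}\tag{1}
$$

The nonnegative coefficients $a_{\ell k},c_{\ell k}$ act within clusters and satisfy $\sum_\ell a_{\ell k}=\sum_k c_{\ell k}=1$. The weights $p_{k\ell}=p_{\ell k}\ge0$ act on links between clusters. The strategy is intended to minimize the sum of the mean-square errors plus $\eta\sum_{k,\ell}p_{k\ell}\|w_k-w_\ell\|_1$, with one vector per cluster.

**Assumption 1** (Gaussian data). All regressors and noises are mutually independent. For $k\in\mathcal C_q$, $x_k(i)\sim\mathcal N(0,R_q)$ and $z_k(i)\sim\mathcal N(0,\sigma_{z,q}^2)$, with $R_q>0$ and $\sigma_{z,q}^2>0$.

**Assumption 2** (Uniform combinations). Each cluster is fully connected, and $a_{\ell k}=c_{\ell k}=1/n_q$ for $k,\ell\in\mathcal C_q$.

A network is *white* if both assumptions hold and $R_q=\sigma_q^2I_M$ for all $q$.

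Let $G$ be a continuous vector field on a box $D\subset\mathbb R^M$. A network, with a given $\eta$, *follows* $G$ on $D$ if the following holds for every interior point $v$. There is a solution of $\dot\omega=G(\omega)$, $\omega(0)=v$, on some interval $[0,t_1]$ with $t_1>0$, such that the iterates started from $w_k(0)=v$ satisfy

$$\max_k\max_{i\le t_1/\mu}\|w_k(i)-\omega(\mu i)\|\to0\quad\text{in probability as }\mu\to0 .$$

A field $F$ is *self-damping* if each $F_m(v)$ is nonincreasing in $v_m$. Our purpose is to relate these two notions.

### B. Properties of the proximal step

The last step of (1) acts separately on each entry, through the function

$$P_{k,\lambda}(\phi)=\arg\min_{y\in\mathbb R}\ \tfrac12(y-\phi_k)^2+\lambda\sum_\ell p_{k\ell}|y-\phi_\ell|,\qquad\phi\in\mathbb R^N,$$

with $\lambda=\mu\eta$. We say that node $k$ is *tied* to $\ell$ if $p_{k\ell}\ge1+\sum_{j\ne\ell}p_{kj}$. A node without inter-cluster links is tied to itself.

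**Lemma 1.**

(a) *$P_{k,\lambda}$ is odd and nondecreasing. It satisfies $P_{k,\lambda}(\phi+c\mathbf 1)=P_{k,\lambda}(\phi)+c$, $\;P_{k,\mu\lambda}(\mu\phi)=\mu P_{k,\lambda}(\phi)$, and $|P_{k,\lambda}(\phi)-\phi_k|\le\lambda\sum_\ell p_{k\ell}$.*

(b) *If the weights at node $k$ are integers with odd sum and $\operatorname{osc}\phi\le\lambda$, then $P_{k,\lambda}(\phi)$ is the median of the $\phi_\ell$, each repeated $p_{k\ell}$ times.*

(c) *If $k$ is tied to $\ell$, $\phi\le H\mathbf 1$, and $\phi_\ell\le H-t$ with $0\le t\le\lambda$, then $P_{k,\lambda}(\phi)\le H-t$.*

*Proof.* The minimizer is the smallest $y$ at which the right derivative of the objective is nonnegative. This derivative increases with $y$ and is nonincreasing in $\phi$, which proves monotonicity. The rest of (a) follows from changes of variable and the optimality condition.

In (b), the subdifferential of $\sum_\ell p_{k\ell}|y-\phi_\ell|$ at the median contains $[-1,1]$, and the median is within $\lambda$ of $\phi_k$.

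In (c), the case $\ell=k$ is immediate. Otherwise, the derivative at any $y>H-t$ is at least $y-H+\lambda>0$. ∎

Any nondecreasing map $T$ that commutes with the addition of constants satisfies [9]

$$\min(u-u')\,\mathbf 1\le Tu-Tu'\le\max(u-u')\,\mathbf 1.\tag{2}$$

To see this, apply $T$ to $u\le u'+\max(u-u')\mathbf 1$, and then exchange $u$ and $u'$. Both the combination step and the proximal step have this property.

### C. Cluster recursion

Under Assumption 2, let $\bar w_q(i)$, $\widehat R_q(i)$, and $\widehat r_q(i)$ be the averages over $\mathcal C_q$ of $w_k(i)$, $x_k(i)x_k^\top(i)$, and $x_k(i)d_k(i)$. Set

$$\xi_q(i,v)=\widehat r_q(i)-\widehat R_q(i)v .$$

Every node of $\mathcal C_q$ obtains $\phi_k(i+1)=\bar w_q(i)+\mu\,\xi_q(i,\bar w_q(i))$.

For $u\in\mathbb R^Q$, give each node the value of its cluster, and let $[Tu]_q$ be the average of $P_{k,\eta}$ over $k\in\mathcal C_q$. The map $T$ is odd, satisfies (2), and does not depend on $\mu$. For each entry $m$, the vector with components $u_q(i)=\bar w_{q,m}(i)/\mu$ obeys

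$$u(i+1)=T\big(u(i)+\zeta(i)\big),\qquad\zeta_q(i)=\xi_{q,m}(i,\bar w_q(i)).\tag{3}$$

## III. Small Step-Size Analysis

### A. A necessary condition

**Theorem 1 (Self-damping).** *Let Assumption 1 hold, with arbitrary combination coefficients. If the network follows $G$ on $D$, there is $\gamma_0\ge0$ such that*

$$G_m(v+h\mathbf e_m)\le G_m(v)-\gamma_0h$$

*whenever $h>0$ and both points lie in $D$. Under Assumption 2, $\gamma_0>0$.*

*Proof.* Let $H_k(i)=\sum_\ell c_{\ell k}x_\ell(i)x_\ell^\top(i)$ and $\gamma_0=\min_m\mathbb E\min_k[H_k(i)]_{mm}$. By continuity, we may assume that both points are interior.

Run (1) on the same data from $v$ and from $v+h\mathbf e_m$, marking the second run by a prime. Let $\Delta(i)=\max_k[w_k'(i)-w_k(i)]_m$. By (2),

$$\Delta(i+1)\le\Delta(i)-\mu h\min_k[H_k(i)]_{mm}+\mu\max_k\|H_k(i)\|_\infty\,\max_k\|w'_k(i)-w_k(i)-h\mathbf e_m\|.$$

For small $t$ and $i\le t/\mu$, the last factor is at most $2t\sup_D\|G\|$ plus a term tending to zero in probability, uniformly in $i$. Summing over $i$ and applying the law of large numbers gives

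$$\omega'_m(t)-\omega_m(t)\le h-\gamma_0ht+O(t^2).$$

Subtract $h$, divide by $t$, and let $t\to0$. ∎

### B. Drift of a cohesive network

From now on, Assumptions 1 and 2 hold. For a box $D$, introduce

$$\Xi(i)=\max_q\sup_{v\in D}\|\xi_q(i,v)\|,\qquad\Lambda(i)=\max_q\|\widehat R_q(i)\|_\infty .$$

These variables are i.i.d. over time and have finite exponential moments near zero. We call the network *cohesive* on $D$ if there are an integer $L\ge1$ and constants $\Delta\ge0$ and $g>2L\,\mathbb E\Xi$ such that

$$\operatorname{osc}(T^Lu)\le\max\{\operatorname{osc}u-g,\ \Delta\}\quad\text{for all }u\in\mathbb R^Q.\tag{4}$$

Let $U_m(i;v)\in\mathbb R^Q$ denote the *frozen recursion*: recursion (3), started at zero, with $\zeta_q(i)=\xi_{q,m}(i,v)$.

**Theorem 2 (Long-run tracking).** *Assume the network is cohesive on $D$.*

(a) *There is a Lipschitz field $G$ on $\mathbb R^M$, called the drift, which the network follows on $D$. For $v\in D$ and $n\ge1$,*

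$$\mathbb E\min U_m(n;v)\le nG_m(v)\le\mathbb E\max U_m(n;v).\tag{5}$$

(b) *Let $F$ be a Lipschitz field on $\mathbb R^M$ with a trapping region $\mathcal U\subset\operatorname{int}D$, and let $\delta,t_0>0$. There is $\epsilon_0>0$, depending only on $F,\mathcal U,D,\delta,t_0$, with the following property. If $\sup_D\|G-F\|\le\epsilon_0$, then for some $c>0$, all small $\mu$, and any common initial value in $\mathcal U$, with probability at least $1-e^{-c/\mu}$,*

$$\operatorname{dist}(w_k(j),\mathcal U)\le\delta,\qquad\big\|w_k(j)-\Phi_F^{\mu(j-i)}(w_\ell(i))\big\|\le\delta$$

*for all $k,\ell$ and all $i\le j\le e^{c/\mu}$ with $\mu(j-i)\le t_0$.*

*Proof.* All nodes start from the same point. Let $\tau$ be the first time at which some estimate is outside $D$.

*Step 1: Disagreement.* Define

$$\Sigma_j=\sum_{i=jL}^{jL+L-1}\Xi(i),\qquad\Omega_0=0,\qquad\Omega_{j+1}=\max\{\Omega_j-g,\Delta\}+2\Sigma_j,$$

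and set $S(i)=\Omega_j+2\Sigma_j$ for $jL\le i<jL+L$.

Consider any recursion of the form (3) with $\operatorname{osc}u(0)=0$ and $\|\zeta(i)\|\le\Xi(i)$. By (2), $\|u(jL+L)-T^Lu(jL)\|\le\Sigma_j$. Hence (4) gives $\operatorname{osc}u(i)\le S(i)$. This bound applies to (3) for $i\le\tau$, and to the frozen recursion for $v\in D$.

Since $g>2\mathbb E\Sigma_0$, some $s>0$ satisfies $\mathbb Ee^{s(2\Sigma_0-g)}<1$. By independence,

$$\mathbb Ee^{s\Omega_{j+1}}\le\mathbb Ee^{s(2\Sigma_0-g)}\,\mathbb Ee^{s\Omega_j}+e^{s\Delta}\,\mathbb Ee^{2s\Sigma_0}.$$

Thus $\sup_i\mathbb Ee^{sS(i)}<\infty$. In particular, $C_1=\sup_i\mathbb ES(i)$ is finite.

*Step 2: Definition of the drift.* Let $A_n^-(v)$ and $A_n^+(v)$ be the left and right members of (5). By (2), $A_n^+$ is subadditive in $n$ and $A_n^-$ is superadditive. For every $v\in\mathbb R^M$, define

$$G_m(v)=\lim_nA_n^+(v)/n=\inf_nA_n^+(v)/n .$$

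Again by (2), $G$ is Lipschitz with constant $\mathbb E\Lambda$. On $D$, Step 1 gives $A_n^+-A_n^-\le C_1$, so $\sup_nA_n^-/n=\lim_nA_n^-/n=G_m$. This proves (5), and also $|A_n^\pm-nG_m|\le C_1$ on $D$.

*Step 3: Averaging over a window.* Fix $\epsilon\in(0,1)$ and an integer $n\ge C_1/\epsilon$. Write $v(j)=\bar w_1(j)$. Divide the window $[i,i+t_0/\mu]$ into blocks starting at $i_h=i+hn$.

For each $m$, let $U^{(h)}$ be the result of $n$ frozen steps at $v(i_h)$, using the data of block $h$. If $i_h<\tau$, put

$$Z_h^+=\max U^{(h)}-A_n^+(v(i_h)),\qquad Z_h^-=\min U^{(h)}-A_n^-(v(i_h)).$$

Otherwise put $Z_h^\pm=0$. These are martingale differences, bounded in absolute value by $n\mathbb E\Xi$ plus the sum of $\Xi$ over the block. Their conditional moment generating functions are therefore at most $e^{Cs^2}$ for small $|s|$.

By Chernoff's inequality, Step 1, and a union bound, the following inequalities hold throughout the window, for every $m$ and every partial sum:

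$$\mu S(j)\le\epsilon,\qquad\mu n\,\Xi(j)\le\epsilon,\qquad\mu\sum_j\Lambda(j)\le t_0\mathbb E\Lambda+1,\qquad\mu\Big|\sum_hZ_h^\pm\Big|\le\epsilon.\tag{6}$$

For small $\mu$, the failure probability is at most $e^{-c'/\mu}$, where $c'>0$ does not depend on $i$.

Assume (6). For $i_h\le j\le\min(i_{h+1},\tau)$, its first two inequalities give $\|\bar w_q(j)-v(i_h)\|\le2\epsilon$ for all $q$. Comparing (3) with the frozen recursion through (2), we obtain for $i_{h+1}\le\tau$

$$\max_q\bar w_{q,m}(i_{h+1})\le\max_q\bar w_{q,m}(i_h)+\mu n\,[G_m(v(i_h))+\epsilon]+\mu Z_h^++2\epsilon\mu\sum_{j=i_h}^{i_{h+1}-1}\Lambda(j).$$

The minimum satisfies the corresponding lower bound. Sum over the complete blocks, use the Lipschitz property of $G$ within each block, and bound the displacement in the last incomplete block by $2\epsilon$. For small $\mu$ and all $j\le\tau$ in the window, this yields

$$\Big\|v(j)-v(i)-\mu\sum_{t=i}^{j-1}G(v(t))\Big\|\le C_2\epsilon .$$

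Moreover, $\|w_k(j)-v(j)\|\le\epsilon+O(\mu)$ by Lemma 1(a). Gronwall's inequality now gives

$$\big\|w_k(j)-\Phi_F^{\mu(j-i)}(w_\ell(i))\big\|\le e^{t_0\operatorname{Lip}F}\Big(C_3\epsilon+t_0\sup_D\|G-F\|\Big),\tag{7}$$

where $C_2$ and $C_3$ do not depend on $\epsilon$, $\mu$, or $i$.

*Step 4: Confinement.* For (a), take $F=G$, $i=0$, and $t_0$ so small that the orbit stays in the interior of $D$. For small $\epsilon$, (7) excludes $\tau\le t_0/\mu$. Letting $\epsilon\to0$ shows that the network follows $G$.

For (b), we may assume $t_0\ge1$. Decrease $\delta$ until the closed $\delta$-neighborhood of $\mathcal U$ lies in $D$, and that of $\bigcup_{1/2\le t\le1}\Phi_F^t(\mathcal U)$ lies in $\mathcal U$. Choose $\epsilon_0$ and $\epsilon$ so that each of the two terms in (7) is at most $\delta/2$. With $c=c'/3$, (6) holds for all windows starting at $i\le e^{c/\mu}$, with probability at least $1-e^{-c/\mu}$.

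Suppose that the estimates lie in $\mathcal U$ at such a time $i<\tau$. By (7), they stay within $\delta$ of $\mathcal U$ up to time $\min(\tau,i+\lfloor1/\mu\rfloor)$. Hence $\tau>i+\lfloor1/\mu\rfloor$, and the estimates lie in $\mathcal U$ again at time $i+\lfloor1/\mu\rfloor$. Induction completes the proof. ∎

## IV. Realization of Self-Damping Fields

### A. Median circuits

Although the weights $p_{k\ell}$ are symmetric, clusters can emulate a directed computation.

A *circuit* of depth $L\ge2$ has finitely many units, arranged in layers $0,\dots,L-1$. Layer $0$ contains only the *root*, labeled $0$. Each unit $q$ has data parameters $(\theta_q,R_q,\sigma_{z,q}^2)$ and a list $\mathcal I_q$ of inputs from the preceding layer. The root takes its inputs from layer $L-1$. Each list has odd length and may contain repetitions.

Units are either *gates* or *sensors*, and the root is a gate. A sensor has a prescribed number of nodes and a single input, which is a gate. Let $\xi_q^\circ(v)$ equal $R_q(\theta_q-v)$ for a gate, and the random vector $\xi_q(i,v)$ for a sensor. The output $Y(v)$ is defined by

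$$y_0=\xi_0^\circ(v),\qquad y_q=\operatorname*{med}_{r\in\mathcal I_q}y_r+\xi_q^\circ(v)\quad(q\ne0),\qquad Y(v)=\operatorname*{med}_{r\in\mathcal I_0}y_r .$$

**Lemma 2.** *Given a circuit, a box $D$, and $\epsilon>0$, there is a network with one cluster per unit, carrying the data parameters of that unit, which for all large $\eta$ is cohesive on $D$ and satisfies*

$$\sup_D\|G-\mathbb EY/L\|\le\epsilon .$$

*Sensors have their prescribed sizes, and gates can be taken arbitrarily large. Two clusters are adjacent only if one is an input of the other.*

*Proof.* Each gate consists of $n$ *workers*, one *port*, and one *anchor*. One node of each sensor serves as its port. Choose $\pi(q)\in\mathcal I_q$ for $q\ne0$, and set $\pi(0)=0$. Create the inter-cluster links in the following order.

1. Link each worker of gate $q$ to the port of each $r\in\mathcal I_q$, with weight equal to the multiplicity of $r$.
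2. Link the anchor of each gate $q\ne0$ to the port of $\pi(q)$, with weight one.
3. Link each node of sensor $q$ to the port of $\pi(q)$, with weight one plus the sum of the weights that this node already has.

*Cohesion.* Each cluster $q$ contains a node tied to a node of $\pi(q)$. Let $\alpha=1/\max_qn_q$, $H=\max u$, and $t=\min(H-u_0,\eta)$. By Lemma 1(c) and induction on $j$, $[T^ju]_q\le H-\alpha^jt$ for every $q$ in a layer at most $j$. Applying this to both $u$ and $-u$ gives

$$\operatorname{osc}(T^Lu)\le\operatorname{osc}u-\alpha^L\min(\operatorname{osc}u,\eta).$$

Thus (4) holds with $g=\alpha^L\eta$ and $\Delta=\eta$. Since $\mathbb E\Xi$ does not depend on $\eta$, the network is cohesive for large $\eta$.

*Drift.* Let $[T^\circ u]_q=\operatorname{med}_{r\in\mathcal I_q}u_r$. If $\operatorname{osc}u\le\eta$, Lemma 1(b) shows that every worker or sensor node in cluster $q$ returns $[T^\circ u]_q$. In all cases, every node returns a value in $[\min u,\max u]$. Hence

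$$\|Tu-T^\circ u\|\le\Big(\frac2n+\frac{\operatorname{osc}u}{\eta}\Big)\operatorname{osc}u.\tag{8}$$

Let $U_m^\circ$ be the frozen recursion with $T^\circ,\xi^\circ$ in place of $T,\xi$. For a gate, $\mathbb E\|\xi_q-\xi_q^\circ\|=O(n^{-1/2})$ uniformly on $D$. Using (2), and (8) along the recursion $U^\circ_m$, we obtain

$$\mathbb E\|U_m(i;v)-U_m^\circ(i;v)\|\le C_i\,(n^{-1/2}+\eta^{-1}),$$

where $C_i$ does not depend on $n$, $\eta$, or $v\in D$.

Over successive periods of $L$ steps, the root entry of $U^\circ_m$ increases by independent copies of $Y_m(v)$. An entry in layer $l$ differs from the root entry $l$ steps earlier by a variable of bounded mean absolute value. Therefore

$$\mathbb E\big\|U_m^\circ(i;v)-(i/L)\,\mathbb EY_m(v)\,\mathbf 1\big\|\le C\sqrt i .$$

By (5), $|G_m-\mathbb EY_m/L|\le C/\sqrt i+C_i(n^{-1/2}+\eta^{-1})$ on $D$. Choose $i$, then $n$, and then $\eta$ large. ∎

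### B. Characterization of the attainable fields

Two observations are needed. First, the median of $K$ numbers and $K-1$ copies of $B$ is the projection of $B$ onto the interval spanned by the $K$ numbers. Gates can therefore compute maxima and minima.

Second, let $X\sim\mathcal N(0,I_M)$ and $Z\sim\mathcal N(0,1)$ be independent. Let $W=X^\top\tilde v+\nu Z$ and $s=(\|\tilde v\|_2^2+\nu^2)^{1/2}>0$. The Gaussian variables $X_m\pm W/s$ are independent, with variances $2(1\pm\tilde v_m/s)$. Consequently,

$$X_mW\overset{d}{=}\frac{s+\tilde v_m}{2}\,\chi-\frac{s-\tilde v_m}{2}\,\chi',\tag{9}$$

where $\chi,\chi'$ are independent squares of standard Gaussian variables. The upper tail of one entry of an LMS update thus depends on the whole error vector.

We say that a gate with covariance $\varsigma I_M$ has *constant* $c$ if its task is $c/\varsigma$, so that $\xi^\circ(v)=c-\varsigma v$.

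**Theorem 3 (Attainable dynamics).** *Let $F$ be continuous and self-damping on a box $D$, and let $\epsilon>0$. There is a white network, in which the tasks of adjacent clusters differ in at most one entry, that for all large $\eta$ is cohesive on $D$ and satisfies $\sup_D\|G-F\|\le\epsilon$.*

*Consequently, a continuous field on $D$ is a uniform limit of fields followed by networks if, and only if, it is self-damping.*

*Proof.* The second assertion follows from the first and from Theorems 1 and 2(a). We prove the first with $6\epsilon$ in place of $\epsilon$. Set $L=3M$.

*Step 1: An envelope for $F$.* Let $\varphi_m(\tilde v)=\|\tilde v\|_2+\tilde v_m\ge0$. The equality $\varphi_m(\theta-v)=0$ holds only if $v=\theta+h\mathbf e_m$ with $h\ge0$, and then $F_m(v)\le F_m(\theta)$. Thus $\varphi_m(\theta-v)$ is positive on the compact set

$$\{(v,\theta)\in D^2:\ F_m(v)\ge F_m(\theta)+\epsilon\}.$$

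It follows that, for some $a>0$ and all $m$ and $v,\theta\in D$,

$$F_m(v)\le F_m(\theta)+\epsilon+a\,\varphi_m(\theta-v).$$

Choose $\theta^1,\dots,\theta^J\in D$, with $J\ge2$, such that each $v\in D$ satisfies $\|F(\theta^j)-F(v)\|+2a\|\theta^j-v\|_2\le\epsilon$ for some $j$. Then

$$\Big|\min_j\big\{F_m(\theta^j)+a\,\varphi_m(\theta^j-v)\big\}-F_m(v)\Big|\le\epsilon.\tag{10}$$

*Step 2: The envelope from gradient noise.* For each $j$, take $K$ single-node sensors $(j,t)$, $t=1,\dots,K$. They have task $\theta^j$, covariance $\sigma^2I_M$, and noise variance $\sigma^2\nu^2$, where

$$\sigma^2=La/\log K,\qquad\nu=\epsilon/(2aJ).$$

The variables $\xi_{(j,t),m}(v)/\sigma^2$ are independent copies of (9) with $\tilde v=\theta^j-v$. Let $t^*$ maximize $\chi_t$. Their maximum lies between

$$\tfrac12(s+\tilde v_m)\chi_{t^*}-s\chi'_{t^*}\qquad\text{and}\qquad\tfrac12(s+\tilde v_m)\chi_{t^*}.$$

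We have $\mathbb E\chi'_{t^*}=1$ and $0\le s-\|\tilde v\|_2\le\nu$. By the classical asymptotics of Gaussian maxima, $\chi_{t^*}/(2\log K)\to1$ in mean. For large $K$, uniformly in $j$, $m$, and $v\in D$, we conclude that

$$\mathbb E\Big|\frac1L\max_t\xi_{(j,t),m}(v)-a\,\varphi_m(\theta^j-v)\Big|\le\frac\epsilon J.\tag{11}$$

*Step 3: The circuit.* Give all gates covariance $\varsigma I_M$ and unit noise variance, and arrange the units as follows.

- Layer 1 contains the sensors and a gate $h$ with constant $B\mathbf 1$. Their input is the root.
- Layer 2 contains gates $g_1,\dots,g_J$. Gate $g_j$ has constant $LF(\theta^j)$, and its inputs are the $K$ sensors $(j,t)$ and $K-1$ copies of $h$. This layer also contains a gate $h'$ with input $h$ and constant $-2B\mathbf 1$.
- The root has constant $0$. Its inputs are $g_1,\dots,g_J$ and $J-1$ copies of $h'$.

Omit for the moment the terms $-\varsigma v$. For each realization of the data and all large $B$, the output on $D$ is

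$$Y_m(v)=\min_j\Big\{LF_m(\theta^j)+\max_t\xi_{(j,t),m}(v)\Big\}.$$

For every $B$, the output is bounded by $L\sup_D\|F\|+\sup_D\max_{j,t}\|\xi_{(j,t)}\|$, which is integrable. By dominated convergence, (10), and (11), some $B$ gives $\sup_D\|\mathbb EY/L-F\|\le3\epsilon$. Restoring the omitted terms changes $Y$ by at most $3\varsigma\|v\|$. For small $\varsigma$, the error is therefore at most $4\epsilon$.

*Step 4: Sparse task differences.* Between each unit $q$ and each of its distinct inputs $r$, insert a chain of $M-1$ single-input gates. The last gate of the chain replaces $r$ in $\mathcal I_q$. Their tasks pass from $\theta_r$ to $\theta_q$ by changing one entry at a time. The depth becomes $3M=L$.

These tasks being fixed, give the new gates unit noise variance and a covariance $\varsigma'I_M$ so small that $Y/L$ changes by at most $\epsilon$ on $D$. Lemma 2 now provides the required network. ∎

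## V. Stability Analysis in Terms of Cluster Size

The preceding construction uses many small clusters. We now determine when averaging within clusters prevents it. For a white network with $M\ge2$, let

$$b=\min_qn_q,\qquad\kappa=\frac{\sigma_{\max}^2}{\sigma_{\min}^2},\qquad\beta_M=\frac12\log\frac M{M-1},$$

where $\sigma_{\max}^2$ and $\sigma_{\min}^2$ are the extreme values of $\sigma_q^2$.

If $\varepsilon\in\{\pm1\}^M$ and $\varepsilon_m=1$, then (9) gives

$$\mathbb E\,e^{-tX_mX^\top\varepsilon}=\big[1+2t-(M-1)t^2\big]^{-1/2}\tag{12}$$

on the bounded interval where the bracket is positive. The expectation is infinite elsewhere. Its minimum is $e^{-\beta_M}$, attained at $t=1/(M-1)$.

**Theorem 4 (Critical cluster size).**

(a) *If $\kappa QM2^M\le e^{\beta_Mb}$, there is $\gamma>0$ such that, for all small $\mu$, any two runs on the same data with deterministic initial values satisfy*

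$$\mathbb E\max_k\|w_k(i)-w'_k(i)\|^2\le(1-\gamma\mu)^i\max_k\|w_k(0)-w'_k(0)\|^2.\tag{13}$$

*Moreover, $\sup_i\operatorname{Var}[w_k(i)]_m=O(\mu)$. These bounds are uniform in $\eta$ and in the weights $p_{k\ell}$.*

(b) *Let $\beta>\beta_M$. There is $\kappa$ such that, for every large $b$, some white network with these values of $b$ and $\kappa$, and with $Q\le e^{\beta b}$, is bistable in the following sense. For each large $\eta$ there is $c>0$ such that, for small $\mu$, a run started at $0$ or at $\mathbf 1$ stays within $1/3$ of its starting point for $e^{c/\mu}$ iterations, with probability at least $1-e^{-c/\mu}$.*

For fixed $M$ and $\kappa$, part (a) covers $Q\le e^{\beta b}$ whenever $\beta<\beta_M$ and $b$ is large. The critical size is thus $\log Q/\beta_M$, which lies between $2(M-1)\log Q$ and $2M\log Q$.

*Proof of (a).* Let $\Theta(i)=\max_q\|I_M-\mu\widehat R_q(i)\|_\infty$. By (2), one iteration multiplies $\max_k\|w_k-w_k'\|$ by at most $\Theta(i)$, which is independent of the past. We always have $|\Theta-1|\le\mu\Lambda$. When $\mu\Lambda\le1$,

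$$\Theta=1-\mu\min_{q,m,\varepsilon}[\widehat R_q\varepsilon]_m ,$$

where the minimum is over the $QM2^{M-1}$ triples with $\varepsilon_m=1$. By dominated convergence,

$$\mathbb E\Theta^2=1-2\gamma\mu+o(\mu),\qquad\gamma=\mathbb E\min_{q,m,\varepsilon}[\widehat R_q\varepsilon]_m .$$

To obtain (13), it remains to show that $\gamma>0$. Let $V=[\widehat R_q\varepsilon]_m/\sigma_q^2$ and $z=(M-1)/b$. By (12), $\mathbb Ee^{-n_qV/(M-1)}=e^{-n_q\beta_M}$. The hypothesis implies $b\beta_M\ge1$. Using $y^+\le e^{ty-1}/t$ with $t=n_q/(M-1)$, we get

$$\mathbb E(z-V)^+\le\frac{M-1}{n_q}\,e^{\,n_q(1/b-\beta_M)-1}\le z\,e^{-b\beta_M}.$$

Since $\sigma_q^2V\ge\sigma_{\min}^2z-\sigma_{\max}^2(z-V)^+$, it follows that

$$\gamma\ge z\,\sigma_{\min}^2\big(1-\kappa QM2^{M-1}e^{-b\beta_M}\big)\ge z\,\sigma_{\min}^2/2>0 .$$

For the variance, note that

$$\max_k\|w_k(i+1)\|\le\Theta(i)\max_k\|w_k(i)\|+\mu\max_q\|\widehat r_q(i)\|.$$

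By Minkowski's inequality, the second moments are bounded uniformly in $i$ and in small $\mu$. Resampling the data of time $t$ therefore changes the estimates at time $t+1$ by at most $C\mu^2$ in mean square. By (13), the change at time $i>t$ is at most $C\mu^2(1-\gamma\mu)^{i-t-1}$. The Efron–Stein inequality [15] bounds the variance by half the sum of these mean-square changes, which is $O(\mu)$. ∎

*Proof of (b).* Fix $\beta'\in(\beta_M,\beta)$. Take $K=\lceil e^{\beta'b}\rceil$ sensors of size $b$, with task $0$, covariance $I_M$, and noise variance $\nu^2$. Their updates are $\xi_t(v)=-\widehat R_tv+\nu\zeta_t$, where the law of $(\widehat R_t,\zeta_t)$ does not depend on $\nu$. Put $H_m(v)=\max_t\xi_{t,m}(v)$.

By (12), the rate function

$$I(y)=\sup_t\big\{-ty-\log\mathbb Ee^{-tX_mX^\top\mathbf 1}\big\}$$

is finite and convex, hence continuous, and $I(0)=\beta_M$. Choose $\rho\in(0,1)$ with $I(-4\rho)<\beta'$. Cramér's theorem [16, Thm. 2.2.3] states that an average of $b$ independent copies lies in any given open set containing $y$ with probability at least $e^{-b(I(y)+o(1))}$. Thus

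$$K\,\mathbb P\big([\widehat R_t\mathbf 1]_m<-3\rho\big)\to\infty .$$

Also, each entry of $\widehat R_t$ and $\zeta_t$ is an average of $b$ i.i.d. variables with an exponential moment. By Chernoff's inequality and a union bound, there is a constant $C_0$, independent of $b$, such that the following event has probability tending to one as $b\to\infty$:

- $\|\widehat R_t\|_\infty\le C_0$ and $\|\zeta_t\|\le C_0$ for all $t$;
- for each $m$, some $t$ satisfies $[\widehat R_t\mathbf 1]_m<-3\rho$.

Set $\nu=r=\min\{1/4,\rho/(4C_0)\}$. On this event,

$$H_m(v)\le\rho/2\ \text{ if }\|v\|\le r,\qquad H_m(v)\ge2\rho\ \text{ if }\|v-\mathbf 1\|\le r.\tag{14}$$

Consider the following circuit of depth three, whose gates have covariance $(\rho/3)I_M$ and unit noise variance.

- Layer 1 contains the sensors and a gate $h$ with constant $2\rho\mathbf 1$.
- Layer 2 contains a gate with constant $0$, whose inputs are the sensors and $K-1$ copies of $h$. It also contains two gates with input $h$ and constants $0$ and $-\rho\mathbf 1$.
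- The root has constant $-\rho\mathbf 1$, and its inputs are the three gates of layer 2.

Here $\kappa=3/\rho$, and $Q=K+5\le e^{\beta b}$ for large $b$. Distinguishing whether or not $H_m(v)\ge2\rho-\rho v_m/3$, we find

$$Y_m(v)=-\rho(1+v_m)+\operatorname{med}\big\{H_m(v)+\rho v_m/3,\ \rho,\ 2\rho\big\}.$$

Let $v^\star\in\{0,\mathbf 1\}$ and $\|v-v^\star\|\le r$. When (14) holds, $Y(v)=\rho(v^\star-v)$. In all cases, the two sides differ by at most $\rho$. For large $b$, Lemma 2 with $D=[-1,2]^M$ therefore gives a network, with gates of at least $b$ nodes, whose drift satisfies

$$\big\|G(v)-\tfrac\rho3(v^\star-v)\big\|<\rho r/3\qquad\text{for }\|v-v^\star\|\le r .$$

The drift points strictly inward on every face of both cubes, so both are trapping regions. Theorem 2(b), with $F=G$ and $\delta=1/12$, completes the proof. ∎

## VI. Illustrative Examples

The following examples are consequences of the preceding results and involve no simulation. Multiplying the tasks, the noise standard deviations, the initial values, and $\eta$ by one positive factor multiplies the iterates by that factor. Each example therefore occurs, at a suitable scale, for any prescribed $\eta>0$.

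### A. White regressors

*One or two parameters.* For $M=1$, Theorem 1 shows that the drift has at most one zero in $D$. For $M=2$, its divergence is at most $-2\gamma_0<0$ almost everywhere in $D$, so the divergence theorem excludes periodic orbits there. However, the self-damping field

$$F(v)=(v_2-\sin v_2-v_1,\ \ v_1-v_2)$$

has an exponentially stable equilibrium at $2\pi j\mathbf 1$ for every integer $j$. Each is surrounded by a small trapping ellipse. By Theorems 2 and 3, a single network can have any prescribed number of states that persist for $e^{c/\mu}$ iterations.

*Three parameters.* The Lorenz field [17]

$$F(v)=\big(10(v_2-v_1),\ \ v_1(28-v_3)-v_2,\ \ v_1v_2-\tfrac83v_3\big)$$

is self-damping, and a large Euclidean ball centered at $(0,0,38)$ is a trapping region. Enclose this ball in the interior of a box $D$, and make $F$ globally Lipschitz by composing it with the projection onto $D$. For any $\delta$ and $t_0$, Theorems 2 and 3 give a white network with the following behavior. With probability at least $1-e^{-c/\mu}$, every stretch of $t_0/\mu$ iterations among the first $e^{c/\mu}$ is within $\delta$ of a Lorenz orbit.

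*Arbitrary dynamics.* We use a construction in the manner of Smale [13]. Let $f$ be any Lipschitz field on the hyperplane $\mathbf 1^\top v=0$, and let $\Pi$ be the orthogonal projection onto it. If $a$ exceeds the Euclidean Lipschitz constant of $f$, then

$$F(v)=f(\Pi v)-a\,(\mathbf 1^\top v)\,\mathbf 1$$

is self-damping. The hyperplane attracts all orbits and carries the flow of $f$. Thus $M$ parameters suffice to approximate any Lipschitz system in dimension $M-1$ on bounded sets. In particular, taking a planar field with an attracting limit cycle gives, for $M=3$, oscillations whose amplitude does not vanish with $\mu$.

### B. Correlated regressors

With correlated regressors, four clusters suffice for bistability. Take a circuit of depth two whose root has constant $0$ and a small covariance. Its inputs are three gates with tasks $\theta_1=(0,0)$, $\theta_2=(1,1)$, $\theta_3=(-1,2)$ and covariances

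$$R_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad R_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad R_3=I_2 .$$

By Lemma 2, the drift approximates $F(v)=\frac12\operatorname{med}_qR_q(\theta_q-v)$. At $v=\theta_1$, the three vectors in the median are $(0,0)$, $(3,-1)$, $(-1,2)$. At $v=\theta_2$, they are $(1,-3)$, $(0,0)$, $(-2,1)$. Hence $F(v)=\frac12R_q(\theta_q-v)$ near $\theta_q$ for $q=1,2$, and small discs around these points are trapping regions. By Theorem 2(b), the whole network stays near whichever of these two tasks it starts from.

## VII. Conclusion and Perspectives

In this work, we characterized the vector fields that proximal multitask diffusion LMS can follow for small step-sizes and fixed regularization strength. Up to uniform approximation, they are exactly the self-damping fields. Strong convexity, white Gaussian data, symmetric weights, and sparse task differences impose no further restriction. For white networks, clusters of about $2M\log Q$ nodes restore forgetting of the initial condition and an $O(\mu)$ variance, and the exact asymptotic threshold was determined.

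The networks in Theorem 3 are large, and we have not tried to minimize their size. The tracking statements cover $e^{c/\mu}$ iterations and make no claim about the limit $i\to\infty$ at fixed $\mu$. Perspectives include the study of that limit, of networks made only of single-node clusters, and of the reweighted and adaptive coregularizers of [1].
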